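# The Phases of GEC in Noiseless Haar Phase Retrieval: State Evolution and Random Initialization with a Re-estimated Variance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Phase retrieval asks for a vector in $\mathbb C^N$ given the moduli of $M\approx\delta N$ linear measurements. The Generalized Expectation Consistent (GEC) algorithm [2][3] exchanges Gaussian approximations between two blocks, and a scalar recursion, the state evolution, predicts its error. For noiseless measurements and a matrix with orthonormal columns, Zhang [1] found that the transfer curves of the two blocks are tangent at both ends when $\delta=2$ (Theorems 1 and 2 there). These statements are local. The comparison of the curves between the ends (Theorem 3 there) was left unproved, as was the claim that $\delta=2$ is the threshold of the algorithm itself (Assumption 1). Global convergence for $\delta\ge2.4$ was read from a plot.

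For Haar matrices it is now known that spectral estimators correlate with the signal when $\delta>2$ [4][5], and that no estimator does when $\delta<2$ and Gaussian noise is present [6]. Maillard et al. [7] located the full-recovery threshold of the state evolution numerically, near $2.265$. A global analysis for a different, optimization-based algorithm with Gaussian matrices is in [8]. For invariant matrices, finite-sample bounds are in [9] and spectral initialization is treated in [10].

Random initialization was analysed by Li, Fan and Wei [12], building on [11]. The closest work is that of Chen, Shen and Xu [13] on real phase retrieval with Gaussian matrices. They show that message passing reaches a positive correlation at some time $O(\log M)$, and they start the state evolution from the value reached at that time.

This note proves two results for noiseless complex measurements with a Haar matrix.

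- **The complete phase diagram (Theorem 1).** The ratio of the two curves has exactly one turning point. The state evolution therefore has no interior fixed point for $\delta\le2$, exactly two for $2<\delta<\delta_*$, and none for $\delta>\delta_*$, where $2<\delta_*<2.4$. This includes Theorem 3 of [1].
- **The trajectory from a random start (Theorem 2).** This result concerns GEC with its variance re-estimated at every pass. For $\delta\le2$ the correlation stays negligible for polynomially many iterations. For $\delta>2$ it rises at time $T=\log M/\log(\delta-1)$, within a window of constant order. Up to time $T+\sqrt{\log M}$ it follows the state evolution started from $\frac{3\delta-4}{\delta-2}\frac{\xi}{M}$, where $\xi$ is a standard exponential variable.

Theorem 2 handles a matrix with dependent rows. It also identifies the escape time and the limit law of the escape, which the main theorem of [13] does not do for its model. On the other hand, [13] follows the iterates for longer after the escape. Nothing is claimed here about $t\to\infty$ at fixed $M$, or about the finite-size behaviour of the variance update used in [1].

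## 2 System Model

Fix $\delta>1$, let $M=\lfloor\delta N\rfloor\to\infty$, and write $d=\delta-1$ and $\lambda=\sqrt d$. The matrix $A$ consists of $N$ columns of a Haar unitary $M\times M$ matrix. The signal $x\ne0$ is independent of $A$; it may be Gaussian, as in [1].

On $\mathbb C^M$ we use $\langle a,b\rangle=a^*b/M$ and the associated norm $\|\cdot\|$. Products and functions of vectors act entrywise. After rescaling, the data are
$$y=|z|,\qquad z=Ax/\|Ax\|.$$
Put $P=AA^*$ and $B=(\delta P-I)/\lambda$, so that $Bz=\lambda z$.

We use standard facts on Bessel functions [16]. Let $R=I_1/I_0$. With $s=\rho^2/4$, put
$$J(s)=I_0(\rho),\qquad p(s)=\frac{J'(s)}{J(s)}=\frac{2R(\rho)}{\rho}=\sum_{k\ge1}\frac1{s+s_k},\tag{1}$$
where $-s_k<0$ are the zeros of $J$.

## 3 Generalized Expectation Consistent Algorithm

Let $Z,W$ be independent $\mathcal{CN}(0,1)$ variables, $Y=|Z|$ and $U=\sqrt q\,Z+\sqrt{1-q}\,W$. Block A uses the posterior mean $\mathbb E[Z\mid U,Y]=\sqrt q\,\eta_q(U,Y)$, where
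$$\eta_q(u,y)=\frac{y^2u}{1-q}\;p\!\left(\frac{qy^2|u|^2}{(1-q)^2}\right).\tag{2}$$
The identity $\mathbb E[Y^2|U|^2]=1+q$ allows $q$ to be estimated from the data.

**Algorithm: GEC with a re-estimated variance**

Initialization: $u_0=g_0/\|g_0\|$, where $g_0\sim\mathcal{CN}(0,I)$ is independent of $(A,x)$.

For $t=0,1,2,\dots$

1) Variance: $\hat q_t=\max(\|yu_t\|^2-1,\,0)$. If $\hat q_t\ge1-1/\log M$, stop and keep $u_t$ at all later times.

2) Block A:
$$b_t=\frac{1-\hat q_t\|\eta_{\hat q_t}(u_t,y)\|^2}{1-\hat q_t},\qquad f_t=\eta_{\hat q_t}(u_t,y)-b_tu_t.\tag{3}$$

3) Block B: $u_{t+1}=Bf_t/\|Bf_t\|$, or $u_{t+1}=u_t$ if $Bf_t=0$.

Output: $\hat x_t=A^*u_t$.

Up to a real factor, steps 2 and 3 are one pass of the algorithm in [1], with normalized input mean $\sqrt{\hat q_t}\,u_t$ and variance $1-\hat q_t$. The changes are the normalization and step 1. Data-driven tuning of this kind is also used in [13]. We measure performance by the squared correlation
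$$\mathcal C_t=\frac{|x^*\hat x_t|^2}{(x^*x)(\hat x_t^*\hat x_t)}.$$

## 4 State Evolution

Let $v=1-q$ and $m(q)=\mathbb E|Z-\mathbb E[Z\mid U,Y]|^2$. The normalized curves of [1] are $v_A^{ext}=(1/m-1/v)^{-1}$ and $v_B^{pri}=dv/(1-v)$. Define
$$\Lambda(q)=\frac{v-m}{qm},\qquad b(q)=\frac mv=\frac1{1+q\Lambda(q)}.$$
Then $v_B^{pri}/v_A^{ext}=d\Lambda(q)$. The state evolution is $q_{t+1}=\Phi(q_t)$, where
$$\frac{\Phi(q)}{1-\Phi(q)}=d\,\Lambda(q)\,\frac q{1-q}.\tag{4}$$

### 4.1 The Comparison of the Two Curves on the Whole Interval

**Theorem 1** *The function $\Lambda$ extends continuously to $[0,1]$, with $\Lambda(0)=\Lambda(1)=1$. There is $q^\circ\in(0,1)$ such that $\Lambda$ is strictly decreasing on $[0,q^\circ]$ and strictly increasing on $[q^\circ,1]$, and $\Lambda(q^\circ)>5/7$. For every $\delta>1$, the map $\Phi$ is strictly increasing.*

The endpoint values express the tangencies at $\delta=2$ found in [1]. The proof writes $1-\Lambda$ as an average of a unimodal function against a kernel that cannot create oscillations.

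**Proof 1** *Step 1: an integral formula.* Primes denote derivatives in $s$, and dots denote derivatives in $\rho$. Put
$$w=R^2,\qquad h=sp=\frac{\rho R}2,\qquad \Theta=J(1-w),\qquad \kappa=\frac{hw'}{1-w}=\frac{2R^2\dot R}{1-R^2}.$$
Bessel's equation $(sJ')'=J$ gives $h'=1-w$. For $X=s(J'-\Theta)$ it also gives
$$X'=sJ'(1-w),\qquad X''=\Theta(1-\kappa).$$
Define
$$\mathcal T\varphi(q)=\int_0^\infty\!\!\int_0^\infty\alpha e^{-\alpha-\beta}\varphi(q\alpha\beta)\,d\alpha\,d\beta=\int_0^\infty k(r)\varphi(qr)\,dr.$$
Here $k(r)=\int_0^\infty e^{-\alpha-r/\alpha}d\alpha=2\sqrt rK_1(2\sqrt r)$ is a probability density, and $rk''=k$.

The pair $(Y^2/v,|U|^2/v)$ has density $ve^{-\alpha-\beta}J(q\alpha\beta)$. The posterior variance is $v\alpha(1-w(q\alpha\beta))$. Hence $m=v^2\mathcal T\Theta$. Termwise integration gives $\mathcal TJ'=\sum_{j\ge0}q^j=1/v$. Therefore
$$v-m=v^2\mathcal T[J'-\Theta]=\frac{v^2}q\int_0^\infty k''(r)X(qr)\,dr=qv^2\,\mathcal T[\Theta(1-\kappa)].$$
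The last step is two integrations by parts. The boundary terms vanish at $0$ because $X=O(s^2)$, $X'=O(s)$ and $k'=O(|\log r|)$. At infinity they are at most a polynomial times $e^{-2(1-\sqrt q)\sqrt r}$. We obtain
$$1-\Lambda=\frac{\mathcal T[\Theta\kappa]}{\mathcal T\Theta}.\tag{5}$$

*Step 2: the shape of $\kappa$.* We have $\dot R=1-R/\rho-R^2$. This is positive, being the variance of $\cos\theta$ under the density proportional to $e^{\rho\cos\theta}$. Let
$$S=\frac{\dot R}{1-R^2}=1-\frac R{\rho(1-R^2)}\in(0,1).$$
Then $\kappa=2wS$, and differentiation gives
$$R\dot w=2wS(1-w),\qquad R\dot S=(1-S)(1-w-2S).\tag{6}$$
Near $0$ we have $1-w-2S=-\rho^2/8+O(\rho^4)$. At any zero this function has derivative $-\dot w<0$, so it stays negative. Thus $S$ decreases strictly from $1/2$. Since $R=1-1/(2\rho)+O(\rho^{-2})$, it tends to $0$. Consequently $0<\kappa<1$, and $\kappa$ tends to $0$ at both ends of $(0,\infty)$.

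Put $n=1-S+2S^2$. By (6),
$$R\dot\kappa=2wF,\qquad F=(1-w)n-2S(1-S).$$
At a zero of $F$,
$$w=\frac{1-3S+4S^2}n,\quad 1-w-2S=-\frac{4S^3}n,\quad \partial_wF=-n,\quad \partial_SF=-\frac{2(1-2S-S^2)}n.$$
Using (6) again, at such a point
$$R\dot F=-\frac{4S^2(1-S)}{n^2}\Big[(1-3S)^2+4S^2(1-2S+2S^2)\Big]<0.$$
So $F$ has at most one zero. Hence $\kappa$ increases strictly and then decreases strictly.

*Step 3: the endpoints.* By (5), $0<\Lambda<1$ on $(0,1)$. Dominated convergence gives $\Lambda(0+)=1$. Next,
$$\mathcal T\Theta=b/v\ge1/(2v).\tag{7}$$
For any $\bar s$, the range $qr\le\bar s$ contributes at most $J(\bar s)$ to $\mathcal T[\Theta\kappa]$. So $\limsup_{q\to1}(1-\Lambda)\le\sup_{s>\bar s}\kappa$, and letting $\bar s\to\infty$ gives $\Lambda(1-)=1$.

*Step 4: counting crossings.* We use Laguerre's rule of signs [17, Part V, Problem 80]. If a continuous function, not identically zero, changes sign at most $j$ times on $(0,\infty)$, then its Laplace transform has at most $j$ zeros in the open half-line of absolute convergence. For $|\varphi|\le CJ$ and $q<1$,
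$$\mathcal T\varphi(q)=q^{-2}\int_0^\infty e^{-\tau/q}\int_0^\infty e^{-s/\tau}\varphi(s)\,ds\,d\tau$$
converges absolutely. Applying the rule twice, $\mathcal T\varphi$ has no more zeros in $(0,1)$ than $\varphi$ has sign changes.

Take $\varphi=\Theta(\kappa-c)$ with $c$ constant. By (5) and Step 2, $\Lambda$ takes each value at most twice in $(0,1)$. Its minimizer $q^\circ$ is unique, since otherwise a level slightly above the minimum would be taken four times. Every level in $(\Lambda(q^\circ),1)$ is taken on both sides of $q^\circ$, hence exactly once on each side. This proves the monotonicity claims for $\Lambda$.

The ratio $\Theta/J'=1/(2(1-S))$ is strictly decreasing. Taking $\varphi=\Theta-cJ'$ shows that $b=\mathcal T\Theta/\mathcal TJ'$ is injective. Since $b<1=b(0+)$, it is decreasing. The right side of (4) equals $d(1/b-1)/v$, so $\Phi$ is strictly increasing.

The bound $\Lambda>5/7$ is proved in Appendix A. ∎

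We will also need
$$|\Lambda'(q)|\le C(1-q)^{-6}.\tag{8}$$
By (1), $p$, $h'$, $w'$ and $w''$ are bounded, and $h\le s$. So $\Theta$ and $\Theta\kappa=Jhw'$ have derivatives bounded by $C(1+s)J$. Termwise integration gives $\int k(r)r(1+r)J(qr)\,dr\le C(1-q)^{-6}$. Now (8) follows from (5) and (7).

### 4.2 Using Theorem 1 to Determine the Phases

**Corollary 1** *Let $\delta_*=1+1/\Lambda(q^\circ)$, so that $2<\delta_*<2.4$. For $q_0\in(0,1)$, the state evolution behaves as follows.*

- *Phase 1, $1<\delta\le2$: $v_B^{pri}<v_A^{ext}$ for all $v\in(0,1)$, and $q_t\downarrow0$.*
- *Phase 2, $2<\delta\le\delta_*$: the fixed points in $(0,1)$ are $q_-\le q_+$, with equality only at $\delta_*$. If $q_0<q_+$ then $q_t\to q_-$ monotonically. If $q_0>q_+$ then $q_t\uparrow1$.*
- *Phase 3, $\delta>\delta_*$: $q_t\uparrow1$.*

Indeed, $\Phi(q)-q$ has the sign of $d\Lambda(q)-1$. The orbits of an increasing continuous map of $[0,1]$ move monotonically to the next fixed point.

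## 5 Using State Evolution to Predict the Algorithm from a Random Start

**Theorem 2** *Consider the model of Section 2 and the algorithm of Section 3.*

*(a) If $1<\delta\le2$, there is $c_0=c_0(\delta)>0$ such that $\max_{1\le t\le M^{c_0}}\mathcal C_t\to0$ in probability.*

*(b) If $\delta>2$, put*
$$T=\frac{\log M}{\log(\delta-1)},\qquad c_\delta=\frac{3\delta-4}{\delta-2}.$$
*On an enlarged probability space there is a standard exponential variable $\xi=\xi_M$ such that the orbit $q_0=\min(c_\delta\xi/M,\,1/2)$, $q_{t+1}=\Phi(q_t)$ satisfies*
$$\max_{1\le t\le T+\sqrt{\log M}}\left|\mathcal C_t-\frac{\delta q_t}{\delta-1+q_t}\right|\longrightarrow0\quad\text{in probability.}$$

The proof occupies Sections 5.1–5.4. It uses the conditioning method of [14][15] and the splitting of an iterate into signal, Gaussian and error parts from [11]. A linear recursion for the early signal, of the type (14) below, appears for Gaussian models in [12][13].

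### 5.1 The Decomposition of the Iterates

Fix an integer horizon $H$ with $(\log M)^2\le H\le M^{c_0}$, and let $\varepsilon=M^{-1/2}$. We write $\tilde O(r)$ for a scalar or vector of size at most $H^Cr$ for large $M$, where $C$ depends only on $\delta$. Finitely many exponents $C$ occur, and $c_0$ is chosen small in terms of them.

The vector $z$ is uniform on the unit sphere, so we may write $z=\zeta/\|\zeta\|$ with $\zeta\sim\mathcal{CN}(0,I)$. We reveal $P$ on a growing sequence of invariant subspaces, starting from $V_0=\mathbb Cz$.

Given $V_t$, let $\phi_t$ be the normalized component of $f_t$ orthogonal to $V_t$. If that component vanishes, or the algorithm has stopped, choose a unit vector in $V_t^\perp$ by a fixed measurable rule. Write
$$P\phi_t=\theta_t\phi_t+\sqrt{\theta_t(1-\theta_t)}\,\psi_t$$
with a unit vector $\psi_t\perp V_t+\mathbb C\phi_t$. Put $V_{t+1}=V_t\oplus\operatorname{span}(\phi_t,\psi_t)$. This space is invariant, because $P^2=P$ gives $P\psi_t=\sqrt{\theta_t(1-\theta_t)}\,\phi_t+(1-\theta_t)\psi_t$.

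Conditionally on the past, $P$ restricted to $V_t^\perp$ is a uniformly random projection of rank $N-1-t$. This follows by induction from invariance under the unitaries that fix the revealed vectors. So $\theta_t\sim\mathrm{Beta}(N-1-t,\,M-N-t)$, and $\psi_t$ is uniform on the unit sphere of $(V_t+\mathbb C\phi_t)^\perp$.

Give $\psi_t$ an independent length, distributed as that of a standard Gaussian vector in this space, and add an independent standard Gaussian vector in $V_t+\mathbb C\phi_t$. The result $g_{t+1}$ lies in $V_{t+1}$, and $\zeta,g_0,\dots,g_H$ are independent $\mathcal{CN}(0,I)$ vectors.

For $(a,\omega)$ on the Euclidean unit sphere of $\mathbb C\times\mathbb C^{H+1}$, put $\tilde u=a\zeta+\sum_j\omega_jg_j$. With probability tending to one, the following hold.

- (G1) All entries of $\zeta,g_0,\dots,g_H$ have modulus at most $\log M$.
- (G2) The quantities $\|\zeta\|-1$, $\|g_t\|-1$, $\theta_t-1/\delta$ and $\psi_t-g_{t+1}$ are all $\tilde O(\varepsilon)$.
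- (G3) Take any fixed finite list of polynomials in $\zeta,g_j,g_k,\tilde u,\eta_q(\tilde u,|\zeta|)$ and their conjugates. The average of each over the $M$ coordinates is within $\tilde O(\varepsilon)$ of its mean, uniformly in $j,k,a,\omega$ and $0\le q\le1-1/(2\log M)$.

(G1) and (G2) follow from Gaussian and gamma tail bounds, since $\dim V_t\le2H+1$. For (G3), set a summand to zero when its coordinate violates (G1). This changes the mean by $o(\varepsilon)$. By (1) and (2), the summands are then $\tilde O(1)$ and $\tilde O(1)$-Lipschitz in $(a,\omega,q)$. Hoeffding's inequality on an $\varepsilon$-net with $e^{O(H\log M)}$ points gives the claim.

We work on this event from now on. Means in (G3) are always taken with the parameters held fixed. By (G2),
$$B\phi_j=\psi_j+\tilde O(\varepsilon),\qquad B\psi_j=\phi_j+\frac{\delta-2}\lambda\psi_j+\tilde O(\varepsilon).\tag{9}$$

Let $\Pi_\phi$ and $\Pi_\psi$ be the projections on the spans of the $\phi_j$ and of the $\psi_j$. Put
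$$a_t=\langle z,u_t\rangle,\qquad Q_t=|a_t|^2,\qquad \Gamma_0=0,\qquad \Gamma_t=\|\Pi_\phi u_t\|\ \ (t\ge1),\qquad\Delta_t=\Gamma_t+\varepsilon.$$
For $t\ge1$ we have $u_t\in V_t$, so $u_t=a_tz+\sum_{j<t}\beta_j\psi_j+\Pi_\phi u_t$. Replace $z$ by $\zeta$ and $\psi_j$ by $g_{j+1}$, and rescale $\beta$ to length $\sqrt{1-Q_t}$, in any direction if $\beta=0$. This gives a vector $\tilde u_t$ of the above form, in which $g_0$ does not appear. For $t=0$, take $\tilde u_0=a_0\zeta+\sqrt{1-Q_0}\,g_0$. In both cases $e_t=u_t-\tilde u_t$ satisfies
$$\|e_t\|\le\Gamma_t+\frac{2\Gamma_t^2}{\sqrt{1-Q_t}}+\tilde O(\varepsilon)=\tilde O(\Delta_t),\tag{10}$$
because $\Gamma_t^2\le1-Q_t$. The middle term is read as $0$ if $Q_t=1$.

The next lemma describes one pass. It is proved in Appendix B.

**Lemma 1** *Let $t<H$. Suppose that the algorithm has not stopped before $t$ and that $\Delta_t\le M^{-1/4}$. Then $\hat q_t=Q_t+\tilde O(\Delta_t)$. If it does not stop at $t$, then $Q_t\le1-1/(2\log M)$, $Bf_t\neq0$, and*
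$$|a_{t+1}|=\sqrt{\Phi(Q_t)}+\tilde O(\Delta_t),\qquad \mathcal C_{t+1}=\frac{\delta Q_{t+1}}{d+Q_{t+1}}+\tilde O(\Delta_t),\tag{11a}$$
$$\Delta_{t+1}\le\big(1+L\sqrt{Q_t+\Delta_t}\,\big)\Delta_t+L\varepsilon,\tag{11b}$$
*where $L=H^C$ and $C$ depends only on $\delta$. Moreover,*
$$\Pi_\psi f_t=\tilde O(\Delta_t),\quad\langle z,f_t\rangle=\tilde O(|a_t|+\Delta_t),\quad\|Bf_t\|=1+\tilde O(Q_t+\Delta_t),\quad b_t=1+\tilde O(\hat q_t).\tag{11c}$$

### 5.2 The Circumstance when the Correlation Is Small

Let $\tau$ be the first time at which $Q_t>(LH)^{-2}$. Induction with (11b) gives
$$\Delta_t\le(1+2/H)^t(t+1)L\varepsilon=\tilde O(\varepsilon)\qquad\text{for }t\le\min(\tau,H).\tag{12}$$
Indeed, for small $c_0$ this bound is below both $M^{-1/4}$ and $(LH)^{-2}$. So for $t<\min(\tau,H)$ the lemma applies, $\hat q_t$ is too small to cause a stop, and the factor in (11b) is at most $1+2/H$.

Let $\delta\le2$ and $H=\lfloor M^{c_0}\rfloor$. Theorem 1 gives $\Phi(q)\le q$, so $|a_{t+1}|\le|a_t|+\tilde O(\varepsilon)$. Since $a_0=\tilde O(\varepsilon)$, we get $Q_t=\tilde O(1/M)$ for $t\le\min(\tau,H)$. This forces $\tau>H$. Then (11a) gives $\mathcal C_t=\tilde O(\varepsilon)$ for $1\le t\le H$, which proves part (a).

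### 5.3 The Effective Initial Value

From now on $\delta>2$ and $H=\lceil(\log M)^2\rceil$. Put $t_1=\lfloor T/5\rfloor$, $\nu=M^{-2/5}$ and $D=\operatorname{diag}(y^2-1)$.

By (4), $\Phi(q)\le dq$. Hence $|a_t|=\tilde O(\lambda^t\varepsilon)=\tilde O(\nu)$ for $t\le\min(\tau,t_1)$, and so $\tau>t_1$. All times in this subsection are at most $t_1$.

We have $\hat q_t=\tilde O(\varepsilon)$. The entries of $e_t$ are at most $\sqrt M\|e_t\|=\tilde O(1)$, so those of $u_t$ are $\tilde O(1)$ too. Taylor expansion of (2) in $q$ gives
$$f_t=Du_t+\hat q_t\big(y^2u_t-\tfrac12y^4|u_t|^2u_t\big)+(1-b_t)u_t+\tilde O(\varepsilon^2).\tag{13}$$
In particular $f_t=Du_t+\tilde O(\varepsilon)$.

*Each pass produces a fresh Gaussian vector.* Up to $\tilde O(\nu)$, each $u_t$ is a combination of the $g_j$. Both $(g_j)$ and $(Dg_j)$ have Gram matrix $I+\tilde O(\varepsilon)$, since $\mathbb E(Y^2-1)^2=1$. Therefore
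$$\langle f_j,f_t\rangle=\langle u_j,u_t\rangle+\tilde O(\nu),\qquad \langle u_0,u_t\rangle=\tilde O(\nu)\quad(t\ge1).$$
By (9) and (11c), $f_t=\Pi_\phi f_t+\tilde O(\nu)$ and $u_{t+1}=\sum_j\langle\phi_j,f_t\rangle\psi_j+\tilde O(\nu)$. So $\langle u_{j+1},u_{t+1}\rangle=\langle f_j,f_t\rangle+\tilde O(\nu)$. Adding at most $2H$ such errors, we find $\langle f_j,f_t\rangle=\mathbf 1_{j=t}+\tilde O(\nu)$.

The $2t+1$ vectors $z,f_j,\psi_j$ with $j<t$ thus have Gram matrix $I+\tilde O(\nu)$, and form a basis of $V_t$. Their inner products with $f_t$ are $\tilde O(\nu)$. Hence $\phi_t=f_t+\tilde O(\nu)$, and (9) gives
$$u_t=g_t+\tilde O(\nu),\qquad\phi_t=Dg_t+\tilde O(\nu).$$

*The signal recursion.* Let $\chi=Dz-\langle z,Dz\rangle z$, which is orthogonal to $z$. Since $\mathbb EY^{2j}=j!$, (G3) gives $\langle z,Dz\rangle=1+\tilde O(\varepsilon)$ and $\|\chi\|^2=2+\tilde O(\varepsilon)$. It also shows that $\langle\chi,g_j\rangle$ and $\langle\chi,Dg_j\rangle$ are $\tilde O(\varepsilon)$. So the projection of $\chi$ on $V_t$ is $\tilde O(\nu)$.

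For $t\ge1$, the vector $u_t-g_t$ lies in $V_t$ and is $\tilde O(\nu)$. It follows that
$$\langle\chi,u_t-g_t\rangle=\tilde O(\nu^2).$$
The same holds for $t=0$, because $u_0-g_0$ is an $\tilde O(\varepsilon)$ multiple of $g_0$.

Now take the inner product of (13) with $z$. In the polynomial term, replace $u_t$ by $g_t$. The result is odd in $g_t$ and has mean zero, so this term contributes $\tilde O(\varepsilon\nu)$. So does $(1-b_t)u_t$. Since $a_{t+1}=\lambda\langle z,f_t\rangle/\|Bf_t\|$, we obtain
$$a_{t+1}=\lambda\big(a_t+\langle\chi,g_t\rangle\big)+\tilde O(M^{-4/5}).\tag{14}$$
Consequently $\lambda^{-t_1}a_{t_1}=\Xi+\tilde O(M^{-4/5})$, where
$$\Xi=\langle z,g_0\rangle+\sum_{t<t_1}\lambda^{-t}\langle\chi,g_t\rangle.$$

The variable $\Xi$ is defined on the whole probability space. Given $\zeta$, it is exactly $\mathcal{CN}(0,\sigma^2/M)$ with $\sigma^2=1+\|\chi\|^2\sum_{t<t_1}d^{-t}$. So $\xi=M|\Xi|^2/\sigma^2$ is standard exponential. On our event,
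$$\sigma^2=1+\frac{2d}{d-1}+O(M^{-1/5})=c_\delta+O(M^{-1/5}).$$
Restrict further to $1/\log M\le\xi\le\log M$, an event whose probability tends to one. Then
$$Q_{t_1}=d^{t_1}q_0\big(1+O(M^{-1/5})\big).\tag{15}$$

### 5.4 The Passage to a Positive Correlation

Let $\ell(q)=\log\frac q{1-q}$ and $\mathcal E_t=|\ell(Q_t)-\ell(q_t)|$. By Corollary 1 the orbit $q_t$ is increasing. By (4),
$$\ell(\Phi(q))=\ell(q)+\log d+\log\Lambda(q),\qquad q_t\le c_\delta\,\xi\,d^{\,t-T}.\tag{16}$$
Together with (8) and (15), this gives $\mathcal E_{t_1}=O(M^{-1/5})$ and $1/q_{t_1}=\tilde O(M^{4/5})$.

We claim that for $t_1\le t\le T+\sqrt{\log M}$, up to and including the stopping time,
$$\Delta_t\le M^{-0.49},\qquad\mathcal E_t\le M^{-0.07}.\tag{17}$$
This holds at $t_1$. Suppose it holds, without a stop, at all $j\in[t_1,t]$. Then $Q_j/q_j$ and $(1-Q_j)/(1-q_j)$ lie in $[1/2,2]$. By (4) and Lemma 1,
$$\frac1{\Phi(Q_j)}=\tilde O(M^{4/5}),\qquad 1-\Phi(Q_j)\ge\frac1{2d\log M}.$$
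So (11a) gives $\ell(Q_{j+1})=\ell(\Phi(Q_j))+\tilde O(M^{-0.09})$. By (8), the derivative of $\log\Lambda$ with respect to $\ell$ is $\tilde O(q_j)$ between $Q_j$ and $q_j$. Hence, with $\mu_j=1+1/H+L'\sqrt{q_j}$ for some $L'=\tilde O(1)$,
$$\Delta_{j+1}\le\mu_j\Delta_j+L\varepsilon,\qquad\mathcal E_{j+1}\le\mu_j\mathcal E_j+M^{-0.08}.$$

By (16), the $\mu_j$ with $j\le T-C\log\log M$ have a bounded product when $C$ is large. The remaining $O(\sqrt{\log M})$ factors are each at most a fixed power of $\log M$. So the whole product is $M^{o(1)}$. This gives $\Delta_{t+1}\le M^{-1/2+o(1)}$ and $\mathcal E_{t+1}\le M^{-0.08+o(1)}$, which proves (17).

Thus $Q_t-q_t=o(1)$ uniformly from $t_1$ until the algorithm stops or the time interval ends. Before $t_1$, both quantities are $o(1)$. If the algorithm stops, both are $1-o(1)$ at that time by Lemma 1, and they remain so. The second formula in (11a) now proves part (b). ∎

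### 5.5 The Convergence Speed

**Corollary 2** *In the setting of Theorem 2, let $\delta>2$. Put $q_\infty=q_-$ if $\delta\le\delta_*$, and $q_\infty=1$ if $\delta>\delta_*$. Let $t=t(M)$ be integers with $1\le t\le T+\sqrt{\log M}$. Then, in probability,*

- *$\mathcal C_t\to0$ if $t-T\to-\infty$;*
- *$\mathcal C_t\to\delta q_\infty/(\delta-1+q_\infty)$ if $t-T\to+\infty$.*

*The second limit is positive, and it equals $1$ exactly when $\delta>\delta_*$. In particular it equals $1$ for all $\delta\ge2.4$.*

The first case follows from Theorem 2 and (16). For the second, Theorem 1 and (8) give $\log\Lambda(q)\ge-Cq$ on $[0,1]$. Summing (16) then gives $\ell(q_{\lfloor T\rfloor})\ge\log\xi-C\xi-C$. So $q_{\lfloor T\rfloor}$ is bounded away from $0$ in probability. It is below $q_\infty$ with probability tending to one. The monotonicity of $\Phi$ and Corollary 1 give $q_t\to q_\infty$, and Theorem 2 applies.

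## A The Proof of the Bound $\Lambda>5/7$

Use $h$ as the variable of integration. Since $dh=(1-w)\,ds$, by (5) it suffices to show
$$\int_0^\infty\Psi\,(\kappa-2/7)\,dh<0,\qquad\Psi=\rho K_1(\rho/\sqrt q)\,I_0(\rho).$$

*The weight decreases.* The ratio $K_1/K_0$ is the mean of $\cosh\theta$ under the density proportional to $e^{-\rho\cosh\theta}$, so it decreases in $\rho$. Hence $G=K_0/K_1$ satisfies $\dot G=G^2+G/\rho-1>0$. Since $R^2+R/\rho<1$, we get $R<G$. Therefore
$$\dot\Psi/\Psi=R(\rho)-G(\rho/\sqrt q)/\sqrt q<0.$$
Also $\Psi$ decays exponentially. After integration by parts, it remains to prove that for all $h>0$,
$$\mathcal I(h):=\int_0^h(\kappa-2/7)\,dh=hw-\int_0^hw\,dh-\frac{2h}7<0.$$
The equality uses $\kappa=h\,dw/dh$.

*The primitive is negative.* By (1), $h'=\sum_ks_k/(s+s_k)^2$ is log-convex. So $dw/dh=-h''/h'$ decreases, and $w$ is concave in $h$. The power series of $I_0$ and $I_1$ give the following values to four decimals.

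| $\rho$ | $R$ | $h$ | $w$ | $\kappa$ |
|---|---|---|---|---|
| 2 | 0.6978 | 0.6978 | 0.4869 | 0.3117 |
| 3 | 0.8100 | 1.2150 | 0.6561 | 0.2821 |

Call the two values of $h$ in the table $h_2$ and $h_3$. By concavity, the trapezoid rule on $0,h_2,h_3$ gives $\int_0^{h_3}w\,dh>0.4653$. Hence $\mathcal I(h_3)<-0.015$.

Since $\kappa$ is unimodal, $\kappa-2/7$ is first negative, then positive up to some $h_+\in(h_2,h_3)$, and then negative. So it is enough to check $h_+$. There
$$\mathcal I(h_+)\le\mathcal I(h_3)+\big(2/7-\kappa(h_3)\big)(h_3-h_2)<-0.015+0.004\cdot0.52<0.\qquad∎$$

## B The Proof of Lemma 1

We drop the index $t$, except in $b_t$. We write $\Lambda,b$ for $\Lambda(Q),b(Q)$. By (G1) and (G2), the entries of $y$ are at most $2\log M$ and differ from those of $|\zeta|$ by $\tilde O(\varepsilon)$. The entries of $\tilde u$ are $\tilde O(1)$.

*The variance estimate.* By (10) and (G3), $\|yu\|^2=1+Q+\tilde O(\Delta)$. So $\hat q=Q+\tilde O(\Delta)$. If there is no stop, it follows that $Q\le1-1/(2\log M)$.

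*Regularity of $\eta$.* The map $u\mapsto2up(|u|^2)$ is the gradient of $\log I_0(2|u|)$. This is the cumulant generating function of a bounded random vector, so the map has bounded first and second derivatives. By (2), in our range of $q$ and $y$ and for all $u\in\mathbb C$, the first $u$-derivatives of $\eta_q$ are $\tilde O(1)$ and the second are $\tilde O(\sqrt q)$.

The differential at $u=0$ is multiplication by $y^2/(1-q)$. For $|u|=\tilde O(1)$, $\eta$ is also $\tilde O(1)$-Lipschitz in $(q,y)$. Finally, $h'=1-w$ gives the Wirtinger derivative
$$\partial_u\eta_q=\frac{y^2-q|\eta_q|^2}{1-q}.\tag{18}$$

*The moments of $f$.* These bounds give $\eta_{\hat q}(u,y)=\eta_Q(\tilde u,|\zeta|)+\tilde O(\Delta)$. By (3) and (G3),
$$b_t=b+\tilde O(\Delta),\qquad b_t=1+\tilde O(\hat q),\qquad f=\eta_Q(\tilde u,|\zeta|)-b\tilde u+\tilde O(\Delta).$$
Up to the phase of $a$, a coordinate of $(\zeta,\tilde u)$ has the law of $(Z,U)$ with $q=Q$. The posterior mean $\hat Z=\sqrt Q\,\eta_Q$ satisfies
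$$\mathbb E\bar Z\hat Z=\mathbb E|\hat Z|^2=1-b(1-Q),\qquad\mathbb E\bar U\hat Z=\sqrt Q.$$
Using $1-b=Q\Lambda b$, and continuity when $Q=0$, we obtain
$$\alpha:=\langle z,f\rangle=a\Lambda b+\tilde O(\Delta),\qquad\|f\|^2-|\alpha|^2=\Lambda b^2(1-Q)+\tilde O(\Delta).\tag{19}$$

*The component along the Gaussian directions.* With $D=\operatorname{diag}(y^2-1)$, the bound on second derivatives gives
$$f=\big[\eta_{\hat q}(\tilde u,y)-b_t\tilde u\big]+De+r,\qquad|r_i|\le\tilde O(\sqrt{\hat q}\,)\big(|e_i|+|e_i|^2\big).$$
We treat the three terms in turn.

By (G3), Gaussian integration by parts, (18) and (3), the inner product of $g_j$ with the bracket is
$$\omega_j\big(\mathbb E\,\partial_u\eta_{\hat q}-b_t\big)+\tilde O(\varepsilon)=\frac{\omega_j\hat q}{1-\hat q}\Big(\|\eta_{\hat q}(u,y)\|^2-\mathbb E|\eta_{\hat q}|^2\Big)+\tilde O(\varepsilon)=\tilde O(\hat q\Delta+\varepsilon).$$
The Gram matrix of the $Dg_j$ is $I+\tilde O(\varepsilon)$, so
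$$\Big(\sum_j|\langle g_j,De\rangle|^2\Big)^{1/2}\le\big(1+\tilde O(\varepsilon)\big)\|e\|.$$
By (G1), $\langle g_j,r\rangle=\tilde O(\sqrt{\hat q}\,\Delta)$.

Now (10) reads $\|e\|\le\Gamma+\tilde O(\Delta^2+\varepsilon)$, and $\psi_j=g_{j+1}+\tilde O(\varepsilon)$. Combining these estimates,
$$\|\Pi_\psi f\|\le\Gamma+\tilde O\big(\Delta\sqrt{Q+\Delta}+\varepsilon\big).\tag{20}$$

*Block B.* Since $f\in V_{t+1}$, we have $f=\alpha z+\Pi_\phi f+\Pi_\psi f$. By (9), (19) and (20),
$$\|Bf\|^2=\Lambda b^2(d\Lambda Q+1-Q)+\tilde O(\Delta),$$
$$\|Pf\|^2=\Lambda b^2\big(\Lambda Q+(1-Q)/\delta\big)+\tilde O(\Delta).$$
Both are bounded away from $0$ by Theorem 1, and the first is $1+\tilde O(Q+\Delta)$ by (8). This completes (11c).

Next, $a_{t+1}=\lambda\alpha/\|Bf\|$. Since $Pu_{t+1}$ is a multiple of $Pf$, we also have $\mathcal C_{t+1}=|\alpha|^2/\|Pf\|^2$. With (4), these give (11a).

Finally, (9) gives
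$$\Gamma_{t+1}\le\frac{\|\Pi_\psi f\|+\tilde O(\varepsilon)}{\|Bf\|},$$
and (11b) follows from (20). ∎
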